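\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\pP}{\mathbb P}
\newcommand{\eE}{\mathbb E}
\newcommand{\bX}{\mathbf X}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\bU}{\mathbf U}
\newcommand{\cX}{\mathcal X}
\newcommand{\cP}{\mathcal P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cA}{\mathcal A}

\begin{document}

\title{Infinite-message Function Computation in Collocated Networks
for a Class of Dependent Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Interactive computation of a function of $m$ finite-alphabet memoryless
sources at the sink of a collocated network is studied without assuming
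that the sources are independent. For independent sources, Ma and Ishwar
characterized the infinite-message minimum sum-rate through the least
element of a family of concave functionals. Their characterization is
extended to dependent sources that satisfy an exchange inequality on the
level sets of the function and, if $m\ge3$, a contraction condition. The
extension follows from a two-sided bound that holds for every source and
every function. It covers the minimum and the maximum of any totally
positive pair of sources, the majority of three independently corrupted
copies of a fair bit, and, for each $m$, a quantized sum on an open set
of joint pmfs. For the minimum of a totally positive pair with full
support, the sum-rate is found in closed form.
\end{abstract}

\section{Introduction}

This paper concerns block computation of a samplewise function in a
collocated network whose sources may be dependent. Each of $m$ nodes sees
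one component of a discrete memoryless source $X=(X_1,\ldots,X_m)$. The
nodes speak in turn, and every message is heard by all of them and by a
sink with no observations. From $t$ messages the sink must recover all
samples of $Z=f(X)$ with vanishing probability of block error. The
quantity of interest is the least sum-rate, and especially its limit
$R_{sum,\infty}$ as $t\to\infty$.

For independent sources, Ma, Ishwar, and Gupta \cite{MIG} found the least
sum-rate for each $t$. Ma and Ishwar \cite[Theorem~1]{MI10} then proved
that $H(X)-R_{sum,\infty}$ is the least functional of the source pmf that
is concave in each marginal and is at least $H(X)$ wherever $Z$ is
constant. They left dependent sources open. The natural extension of their
theorem cannot hold for all of them: with the linear codes of K\"orner
and Marton \cite{KM}, a sink can learn a modulo-two sum more cheaply than
that extension would allow.

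We give conditions under which the extension does hold. To each pair
$(p,f)$ we attach two single-letter numbers, an \emph{exchange defect}
$\gamma\ge0$ and a \emph{decoupling number} $\eta\in[1,m-1]$. Our main
result bounds $H(X)-R_{sum,\infty}$ between the least functional
$\sigma_\infty$ and $\eta\sigma_\infty+\gamma$. The characterization is
therefore exact when $\gamma=0$ and $\eta=1$, and so is its finite-$t$
counterpart. Independent sources always meet both conditions. For two
nodes $\eta=1$ automatically, and the sole hypothesis is
\[
 f(x_1,x_2)=f(x_1',x_2')\ \Longrightarrow\
 p(x_1,x_2)\,p(x_1',x_2')\le p(x_1',x_2)\,p(x_1,x_2').
\]
For the minimum and maximum functions this holds for every totally
positive pmf. We also obtain exact results on open sets of joint pmfs for
every $m$, and a closed form for the minimum of two totally positive
sources with full support. When $\gamma>0$ or $\eta>1$ we obtain only
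bounds, and the general problem remains open.

Computation of a function of correlated sources at a sink was studied
without interaction in \cite{KM,HK}, and with one cooperation message in
\cite{ST}. Interacting sensors that are conditionally independent given
the desired variable were studied in \cite{PRT}. Two terminals without a
sink were treated, for arbitrary sources, in \cite{MI11,MI13,BR}. The
quantity $H(X)-\sigma_\infty$ is known as external information
complexity, and its description by concavity is known
\cite{MI13,BGPW,FHLY}. For dependent sources it need not be additive over
samples \cite{BM}. The new point here is the converse that identifies it
with the operational sum-rate. Related conditions occur in secret key
agreement. Cross-ratios such as the one above appear in criteria for a
positive key rate \cite{GGK}. The simplest of our sufficient conditions
is a multiterminal form of zero intrinsic information \cite{MW}, which
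Abin and Gohari \cite{AG} verified for the AND of two positively
correlated bits. Other borrowed tools are credited where they are used.

Sec.~\ref{sec:problem} formulates the problem and records the achievable
sum-rate. Sec.~\ref{sec:char} states and proves the main result.
Sec.~\ref{sec:examples} adapts the iterative algorithm of \cite{MI10} and
works out examples.

\section{Interactive Computation in Collocated Networks}
\label{sec:problem}

\subsection{Problem formulation}

Let $m\ge2$, let $\cX=\cX_1\times\cdots\times\cX_m$ be finite, and fix a
function $f$ on $\cX$. The samples $X(1),\ldots,X(n)$ are iid with an
arbitrary pmf $q$ on $\cX$. Node $j$ observes
$\bX_j=(X_j(1),\ldots,X_j(n))$. Write $\bX=(\bX_1,\ldots,\bX_m)$,
$Z(i)=f(X(i))$, and $\bZ=(Z(1),\ldots,Z(n))$. A subscript $-j$ omits node
$j$, and an argument $-i$ omits sample $i$. We write $\log$ for $\log_2$
and $h_2$ for the binary entropy. If node $k$ starts, the speaker at step
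$\tau$ is the node $j(\tau)\equiv k+\tau-1\pmod m$.

\begin{definition}
A $t$-message code initiated by node $k$ consists of maps producing
messages $M_\tau=e_\tau(\bX_{j(\tau)},M^{\tau-1})\in\mathcal M_\tau$,
$\tau=1,\ldots,t$, and an estimate $\widehat\bZ=g(M)$, where $M:=M^t$. A
tuple $(R_1,\ldots,R_t)$ is admissible if, for every $\epsilon>0$ and all
large $n$, some code has
$\frac1n\log|\mathcal M_\tau|\le R_\tau+\epsilon$ for all $\tau$ and
$\pP(\widehat\bZ\ne\bZ)\le\epsilon$. The infimum of $\sum_\tau R_\tau$
over admissible tuples is $R^k_{sum,t}(q)$; it is $+\infty$ if there are
none.
\end{definition}

\begin{remark}\label{rem:rect}
(i) Null messages can be inserted at either end of a code. Hence
$R^k_{sum,t}$ decreases to a finite limit $R_{sum,\infty}$ that does not
depend on $k$. (ii) For each value $\mu^\tau$, the event
$\{M^\tau=\mu^\tau\}$ has the form $\{\bX\in\prod_j\cA_j(\mu^\tau)\}$,
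where $\cA_j(\mu^\tau)$ is the set of blocks consistent with the messages
of node $j$. Only the speaker's set changes from step $\tau-1$ to step
$\tau$.
\end{remark}

\subsection{An achievable sum-rate for finite $t$}

Let $X\sim q$ and $Z=f(X)$. A \emph{$(t,k)$-protocol} is a tuple $U^t$ of
finite-valued random variables such that
$U_\tau-(X_{j(\tau)},U^{\tau-1})-X_{-j(\tau)}$ is a Markov chain for each
$\tau$. Define
\begin{equation}\label{eq:sigma}
 \sigma_t^k(q):=\sup\{H(X|U^t):\ U^t\text{ is a $(t,k)$-protocol},\
 H(Z|U^t)=0\},
\end{equation}
with $\sup\emptyset=-\infty$. As in Remark~\ref{rem:rect}(i),
$\sigma_t^k$ increases to a limit $\sigma_\infty\in[0,\log|\cX|]$ that
does not depend on $k$. For independent sources
$R^k_{sum,t}=H(X)-\sigma_t^k$ \cite{MIG}. The achievability half of this
statement is standard and does not need independence. We derive it from
the following result.

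\begin{fact}[Strong functional representation \cite{LE}]\label{fact:sfrl}
For finite-valued $(A,B)$ there is a random variable $\Omega$,
independent of $A$, such that $B$ is a function of $(A,\Omega)$ and
$H(B|\Omega)\le I(A;B)+\log(I(A;B)+1)+4$.
\end{fact}

\begin{lemma}\label{lem:basic}
Fix $q$, $k$, and a finite $t\ge1$.
(i) $R^k_{sum,t}(q)\le H(X)-\sigma_t^k(q)$.
(ii) Along any sequence of $(t,k)$-protocols with $H(Z|U^t)\to0$, we have
$\limsup H(X|U^t)\le\sigma_t^k(q)$.
\end{lemma}

\begin{IEEEproof}
(i) Take a protocol with $H(Z|U^t)=0$, and let $(\bX,\bU^t)$ consist of
$N$ iid copies of $(X,U^t)$. For each $\tau$ and each value of
$\bU^{\tau-1}$, apply Fact~\ref{fact:sfrl} to the conditional law of
$(\bX_{j(\tau)},\bU_\tau)$. Take the resulting auxiliary variables
independent of each other and of $\bX$, and collect them in $\Omega$.
Using $\Omega$, the speakers generate $\bU^t$ deterministically. By the
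Markov chains, it has the right joint law with $\bX$, and
\[
 H(\bU^t|\Omega)\le N I(X;U^t)+t\big[\log(N\log|\cX|+1)+4\big].
\]
Fix a value of $\Omega$ for which $\bU^t$ determines $\bZ$ and has at
most this entropy. Repeat this deterministic scheme over many blocks of
$N$ samples, and compress the $\tau$-th messages losslessly given the
earlier ones. A final incomplete block is padded and handled without
compression, at a bounded cost. The sum-rate is at most $1/N$ times the
displayed bound. Let $N\to\infty$.

(ii) View a protocol as a tree whose vertices are its prefixes $u^\tau$
of positive probability. The Markov chains say that the posterior of $X$
at a child is the posterior at its parent times a function of the
speaker's symbol. Conversely, any tree of such posteriors, in which each
parent is a weighted average of its children, defines a protocol. Attach
to each vertex its posterior, together with $H(X|U^t,U^\tau=u^\tau)$ and
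$H(Z|U^t,U^\tau=u^\tau)$. This vector is the average of the vectors at
the children. By Carath\'eodory's theorem we can keep at most $|\cX|+3$
children, with new weights, without changing it. Doing so at every vertex
bounds all alphabets and preserves $H(X|U^t)$ and $H(Z|U^t)$. The message
kernels now lie in a compact set on which both entropies are continuous.
Every limit point is therefore feasible in \eqref{eq:sigma}.
\end{IEEEproof}

\section{Characterization of $R_{sum,\infty}$}\label{sec:char}

\subsection{The rate reduction functional and two source parameters}

Following \cite{MI10}, define the rate reductions
$\rho_t^k(q):=H(X)-R^k_{sum,t}(q)$ and
$\rho_\infty(q):=H(X)-R_{sum,\infty}(q)$. With no messages,
$\rho_0(q)=\sigma_0(q)$ equals $H(X)$ if $f$ is constant on $\supp q$,
and $-\infty$ otherwise.

Fix a pmf $p$ on $\cX$. The role of the product pmfs will be played by
\[
 \cP(p):=\Big\{\text{pmfs } q:\ q(x)=p(x)\prod_{j=1}^m a_j(x_j)
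 \text{ for some } a_j\ge0\Big\}.
\]
For $q\in\cP(p)$, let $\cP_j(q)\subseteq\cP(p)$ be the convex set of pmfs
of the form $a(x_j)q(x)$. These change the marginal of $X_j$ and keep the
conditional law of $X_{-j}$ given $X_j$. They are the marginal
perturbations of \cite{MI13}.

\begin{definition}[Exchange defect]
For $x,x'\in\supp p$ let
\[
 \ell_j(x,x'):=\log\frac{p(x)\,p(x')}{p(x_j',x_{-j})\,p(x_j,x_{-j}')}
 \in(-\infty,+\infty].
\]
The exchange defect is
\[
 \gamma(p):=\frac12\max\Big\{\sum_{j=1}^m\ell_j(x,x'):\
 x,x'\in\supp p,\ f(x)=f(x')\Big\}.
\]
\end{definition}

If $x$ and $x'$ differ in at most one coordinate, then every $\ell_j$ is
zero. In particular $\gamma(p)\ge0$.

\begin{definition}[Decoupling number]
A \emph{$j$-line} is a subset of $\supp p$ on which both $x_{-j}$ and
$f(x)$ are constant. A channel from $X$ to a finite-valued $W$ is
\emph{decoupling} if, for $X\sim p$, the sources are mutually independent
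given $W$. Let $\eta_j(W)$ be the least $\theta\in[0,1]$ such that
\[
 I(A;W)\le\theta\, I(A;X)
\]
for every finite Markov chain $A-X-W$ through this channel in which $X$
has an arbitrary pmf supported on one $j$-line. The decoupling number is
\[
 \eta(p):=\inf_{W\text{ decoupling}}\
 \max\Big\{1,\sum_{j=1}^m\eta_j(W)\Big\}.
\]
\end{definition}

\begin{remark}\label{rem:eta}
The choice $W=X_{-1}$ is decoupling and has $\eta_1(W)=0$. Thus
$1\le\eta(p)\le m-1$, and $\eta(p)=1$ for every source with two nodes.
\end{remark}

\begin{remark}\label{rem:tilt}
Let $q\in\cP(p)$. The factors $a_j$ cancel in $\ell_j$, so $\ell_j$ is
the same for $q$ as for $p$ on $\supp q$. A channel that is decoupling
for $p$ is decoupling for $q$, because
$q(x)p(w|x)=p(w)\prod_j a_j(x_j)p(x_j|w)$.
\end{remark}

We also use the dual total correlation
$D(q):=H(X)-\sum_jH(X_j|X_{-j})\ge0$, evaluated at $X\sim q$.

\subsection{Main result}

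\begin{definition}[The family $\cF(p)$]
A functional $\rho:\cP(p)\to\mathbb R$ belongs to $\cF(p)$ if
\begin{enumerate}
\item $\rho(q)\ge\rho_0(q)$ for all $q\in\cP(p)$, and
\item $\rho$ is concave on $\cP_j(q)$ for all $q\in\cP(p)$ and all $j$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:main}
Let $p$ be any pmf on $\cX$ and $f$ any function on $\cX$.

(i) The functional $\sigma_\infty$ is the least element of $\cF(p)$.

(ii) For all $q\in\cP(p)$, all $k$, and all
$t\in\{0,1,\ldots\}\cup\{\infty\}$,
\begin{equation}\label{eq:main}
 \sigma_t^k(q)\ \le\ \rho_t^k(q)\ \le\
 \eta(p)\,\sigma_t^k(q)+\min\{\gamma(p),D(q)\}.
\end{equation}

(iii) Suppose that $\gamma(p)=0$ and $\eta(p)=1$; the latter is automatic
for $m=2$. Then $\rho_t^k=\sigma_t^k$ on $\cP(p)$ for all $t$ and $k$,
and $\rho_\infty$ is the least element of $\cF(p)$.
\end{theorem}

If $p$ is uniform, then $\cP(p)$ is the set of all product pmfs,
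$\gamma(p)=0$, and a constant $W$ gives $\eta(p)=1$. Part (iii) then
reduces to \cite[Theorem~1]{MI10}. Part (i) is proved by the argument of
\cite{MI10,MI13}. The new work is the upper bound in \eqref{eq:main}.

The converse for independent sources reveals the past samples and lets
the future ones act as private randomness. For dependent sources this
fails, since the future samples are correlated across nodes. We pass
instead through
\[
 G:=\sum_{j=1}^mH(\bX_j|B_j),\qquad B_j:=(\bX_{-j},\bZ,M).
\]
Lemma~\ref{lem:exchange} shows that if $\gamma=0$, a successful code
leaves the sources almost independent given the messages, so that
$H(\bX|M)$ exceeds $G$ by little. Lemma~\ref{lem:single} compares $G$
with a single-letter protocol. In both lemmas, $q\in\cP(p)$ is the source
pmf, and we fix a code with $t\ge1$ messages, initiated by node $k$,
whose error probability is at most $\epsilon\le1/2$.

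\begin{lemma}\label{lem:exchange}
$H(\bX|M)\le G+n\min\{\gamma(p),D(q)\}+m(2+n\epsilon\log|\cX|)$.
\end{lemma}

\begin{IEEEproof}
We first prove the bound with $\gamma=\gamma(p)$, which we may assume
finite. Fix a value $\mu$ of $M$ with
$c_\mu:=\pP(\bZ=g(\mu)|M=\mu)>0$. Let $Q$ be the law of $\bX$ given
$M=\mu$. By Remark~\ref{rem:rect}(ii), $Q$ is proportional to $q^n$ on a
product set and zero elsewhere. Let $\widetilde Q$ be $Q$ conditioned on
$\bZ=g(\mu)$, and write $H_\mu$ and $I_\mu$ for entropy and mutual
information under $\widetilde Q$.

Draw $\bX$ and $\bX'$ independently from $\widetilde Q$. They have the
same function value in every sample. Exchanging their $j$-th components
keeps both in the product set. By Remark~\ref{rem:tilt}, therefore,
\begin{equation}\label{eq:swap}
 \frac12\sum_{j=1}^m\log
 \frac{Q(\bX)\,Q(\bX')}{Q(\bX_j',\bX_{-j})\,Q(\bX_j,\bX_{-j}')}
 =\frac12\sum_{i=1}^n\sum_{j=1}^m\ell_j(X(i),X'(i))\le n\gamma .
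\end{equation}
We have $\eE\log Q(\bX)=\log c_\mu-H_\mu(\bX)$. Since $\bX_j'$ and
$\bX_{-j}$ are independent, nonnegativity of relative entropy gives
$-\eE\log Q(\bX_j',\bX_{-j})\ge H_\mu(\bX_j)+H_\mu(\bX_{-j})$. The same
relations hold with $\bX$ and $\bX'$ interchanged. Taking expectations in
\eqref{eq:swap} yields
\[
 \sum_jI_\mu(\bX_j;\bX_{-j})\le n\gamma+m\log(1/c_\mu).
\]
Together with $H_\mu(\bX)\le\sum_jH_\mu(\bX_j)$, this gives
\begin{equation}\label{eq:leaf}
 H_\mu(\bX)\le\sum_jH_\mu(\bX_j|\bX_{-j})+n\gamma+m\log(1/c_\mu).
\end{equation}
Now return to the original law of $\bX$. Then
\begin{align*}
 H(\bX|M)&\overset{(a)}\le 1+n\epsilon\log|\cX|
   +\sum_{\mu:\,c_\mu>0}\pP(M=\mu)\,c_\mu H_\mu(\bX)\\
 &\overset{(b)}\le 1+n\epsilon\log|\cX|+G+n\gamma+m .
\end{align*}
In (a) we conditioned on whether an error occurs. In (b) we used
\eqref{eq:leaf} and $c\log(1/c)\le1$. We also used that
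$\pP(M=\mu)c_\mu H_\mu(\bX_j|\bX_{-j})$ is the contribution of the value
$(M,\bZ)=(\mu,g(\mu))$ to $H(\bX_j|B_j)$.

For the bound with $D(q)$ we use an inequality of Csisz\'ar and Narayan
\cite{CN}. Given $(\bX_{-j},M^{\tau-1})$, the message $M_\tau$ is
determined unless $j=j(\tau)$. Hence
\[
 H(M)\ge\sum_\tau H(M_\tau|M^{\tau-1},\bX_{-j(\tau)})
 =\sum_jH(M|\bX_{-j})
 =\sum_j\big[nH(X_j|X_{-j})-H(\bX_j|\bX_{-j},M)\big].
\]
Since $H(\bX|M)=nH(X)-H(M)$, it follows that
$H(\bX|M)\le nD(q)+G+mH(\bZ|M)$. Fano's inequality gives
$H(\bZ|M)\le1+n\epsilon\log|\cX|$.
\end{IEEEproof}

The next proof conditions on a variable that makes the nodes independent,
as in \cite{BJKS}. It also uses the comparison of a contracting channel
with an erasure channel \cite{PW} and the area identity for erasure
channels \cite{AKB}. We combine these by mixing $W$ with a channel that
shows all sources but one. The mixing weights are chosen so that, when
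$\eta'=1$ below, the comparison erasure channel of \emph{every} node has
a uniformly distributed parameter. For $m=2$ and $W=X_2$, this is a
random-order version of the usual two-terminal conditioning
\cite{MI11,BR}.

\begin{lemma}\label{lem:single}
Let $W$ be decoupling for $p$, and put $\eta':=\max\{1,\sum_j\eta_j(W)\}$.
There is a $(t,k)$-protocol for $X\sim q$ with
\[
 G\le n\,\eta'\,H(X|U^t),\qquad
 H(Z|U^t)\le h_2(\epsilon)+\epsilon\log|\cX| .
\]
\end{lemma}

\begin{IEEEproof}
\emph{1) Side information.}
Choose $\theta_j\in[\eta_j(W),1]$ with $\sum_j\theta_j=\eta'$.
Independently of each other and of the sources, draw $K$ with
$\pP(K=j)=\theta_j/\eta'$ and $\Lambda$ uniform on $[0,1]$. Given
$(K,\Lambda)$, pass each sample $X(l)$ independently through the
following channel. With probability $\Lambda$, the output $V(l)$ is the
output of the decoupling channel. Otherwise it is $X_{-K}(l)$. The output
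also records which case occurred. In either case the components of $X(l)$
are independent given $V(l)$; in the first case this is
Remark~\ref{rem:tilt}.

\emph{2) Comparison with erasures.}
Let $E^\theta(l)$ equal $X(l)$ with probability $\theta$ and an erasure
symbol otherwise, independently over $l$. Put
\[
 \phi_{ij}(\theta):=H\big(X_j(i)\,\big|\,B_j,E^\theta(-i)\big),\qquad
 \Theta_j:=\begin{cases}\Lambda\theta_j,&K=j,\\
 \Lambda\theta_j+1-\Lambda,&K\ne j.\end{cases}
\]
Fix $i$, $j$, and the value of $(K,\Lambda)$. For $l\ne i$, let $C$
contain, for each $l'\notin\{i,l\}$, one of $V(l')$ and
$E^{\Theta_j}(l')$. Given $(B_j,C)$, the sample $X(l)$ lies in a
$j$-line, and $X_j(i)-X(l)-V(l)$ is a Markov chain through the channel of
step 1. If $K=j$, then $X_{-K}(l)$ is constant on that line. The
definition of $\eta_j(W)$ and data processing therefore give
\[
 I(X_j(i);V(l)|B_j,C)\le\Theta_j\,I(X_j(i);X(l)|B_j,C)
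 =I(X_j(i);E^{\Theta_j}(l)|B_j,C).
\]
Replace $V(l)$ by $E^{\Theta_j}(l)$ for one $l$ at a time, and then
average over $(K,\Lambda)$. This shows that
\begin{equation}\label{eq:hybrid}
 H\big(X_j(i)\,\big|\,B_j,V(-i),K,\Lambda\big)\ge\eE\,\phi_{ij}(\Theta_j).
\end{equation}
With probability $\theta_j/\eta'$, the variable $\Theta_j$ is uniform on
$[0,\theta_j]$. With the remaining probability, which is at least
$(1-\theta_j)/\eta'$, it is uniform on $[\theta_j,1]$. As
$\phi_{ij}\ge0$,
\begin{equation}\label{eq:uniform}
 \eE\,\phi_{ij}(\Theta_j)\ge\frac1{\eta'}\int_0^1\phi_{ij}(\theta)\,d\theta .
\end{equation}

\emph{3) Summation.}
Give the samples iid labels, uniform on $[0,1]$, and expand
$H(\bX_j|B_j)$ by the chain rule in increasing order of the labels. If
sample $i$ has label $\theta$, each other sample precedes it
independently with probability $\theta$. Averaging over the labels gives
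\begin{equation}\label{eq:area}
 H(\bX_j|B_j)=\sum_{i=1}^n\int_0^1\phi_{ij}(\theta)\,d\theta .
\end{equation}
Consequently
\[
 \sum_iH\big(X(i)\,\big|\,M,V(-i),K,\Lambda\big)
 \overset{(c)}\ge\sum_{i,j}H\big(X_j(i)\,\big|\,B_j,V(-i),K,\Lambda\big)
 \overset{(d)}\ge\frac G{\eta'} .
\]
Step (c) is the chain rule over $j$ followed by further conditioning,
since $B_j$ contains $M$ and $X_{-j}(i)$. Step (d) combines
\eqref{eq:hybrid}--\eqref{eq:area}. We can thus fix $i$ and a value of
$(K,\Lambda)$ such that $S:=V(-i)$ satisfies
$H(X(i)|M,S)\ge G/(n\eta')$.

\emph{4) The protocol.}
Take $X=X(i)$, $U_1=(S,M_1)$, and $U_\tau=M_\tau$ for $\tau\ge2$. The
variable $S$ is finite-valued and independent of $X(i)$. Given $S$, the
blocks $\bX_1(-i),\ldots,\bX_m(-i)$ and the sample $X(i)$ are mutually
independent. By Remark~\ref{rem:rect}(ii),
\[
 \pP(M^\tau=\mu^\tau\,|\,X(i)=x,S=s)
 =\prod_j\pP\big((x_j,\bX_j(-i))\in\cA_j(\mu^\tau)\,\big|\,S=s\big),
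\]
where $x_j$ is placed in position $i$. Only the factor with $j=j(\tau)$
changes between steps $\tau-1$ and $\tau$. So the law of $U_\tau$ given
$(X,U^{\tau-1})$ depends on $X$ only through $X_{j(\tau)}$, and $U^t$ is
a $(t,k)$-protocol. Finally, $M$ determines $Z(i)$ with error probability
at most $\epsilon$, and Fano's inequality bounds $H(Z|U^t)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
(i) Let $k^+$ be the node after $k$. A choice of $U_1$ amounts to a
finite convex decomposition $q=\sum_u\lambda_uq_u$ with $\lambda_u>0$ and
$q_u\in\cP_k(q)$. The rest of the protocol can be chosen separately for
each $u$. Hence
\begin{equation}\label{eq:rec}
 \sigma_t^k(q)=\sup\sum_u\lambda_u\,\sigma_{t-1}^{k^+}(q_u),
\end{equation}
where the supremum is over these decompositions. Let
$q_0,q_1\in\cP_k(q)$ and $\bar q=\lambda q_1+(1-\lambda)q_0$ with
$0<\lambda<1$. Then $q_0,q_1\in\cP_k(\bar q)$. Applying \eqref{eq:rec} at
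$\bar q$ and letting $t\to\infty$ gives
$\sigma_\infty(\bar q)\ge\lambda\sigma_\infty(q_1)
+(1-\lambda)\sigma_\infty(q_0)$. Also $\sigma_\infty\ge\sigma_0=\rho_0$,
so $\sigma_\infty\in\cF(p)$. Now let $\rho\in\cF(p)$. Then
$\rho\ge\sigma_0$. By \eqref{eq:rec}, Jensen's inequality, and induction
on $t$, we get $\rho\ge\sigma_t^k$ for all $t$ and $k$. Thus
$\rho\ge\sigma_\infty$.

(ii) The case $t=0$ is trivial, and $t=\infty$ follows from finite $t$ by
taking limits. Let $1\le t<\infty$. The lower bound is
Lemma~\ref{lem:basic}(i). The upper bound is trivial if no tuple is
admissible. Otherwise let $R$ be the sum of an admissible tuple, and fix
a decoupling $W$. For each $\epsilon\in(0,1/2]$, take a corresponding
code with $n\ge1/\epsilon$. It satisfies
$H(\bX|M)=nH(X)-H(M)\ge n(H(X)-R-t\epsilon)$.
Lemmas~\ref{lem:exchange} and~\ref{lem:single} give a $(t,k)$-protocol
with
\[
 H(X)-R\le\eta'H(X|U^t)+\min\{\gamma(p),D(q)\}
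 +\epsilon\,(t+2m+m\log|\cX|),
\]
and $H(Z|U^t)\to0$ as $\epsilon\to0$. By Lemma~\ref{lem:basic}(ii),
$\sigma_t^k(q)\ge0$ and
$H(X)-R\le\eta'\sigma_t^k(q)+\min\{\gamma(p),D(q)\}$. Optimize over $R$
and $W$.

(iii) This follows from (i) and (ii).
\end{IEEEproof}

Under the hypotheses of part (iii), each $\rho\in\cF(p)$ gives the
converse $R_{sum,\infty}\ge H(X)-\rho$. The optimality test of
\cite{MI10} therefore carries over: an achievable sum-rate functional
$R^*$ on $\cP(p)$ is optimal if and only if $H(X)-R^*\in\cF(p)$.

\begin{remark}
The upper bound in \eqref{eq:main} can be attained with a positive last
term. Let $X_1$ be a fair bit, let $X_2$ be its output through a binary
symmetric channel with crossover probability $\delta\in(0,1/2)$, and let
$f=x_1\oplus x_2$. Only single points are product sets on which $f$ is
constant, so $\sigma_\infty=0$. The sum-rate $2h_2(\delta)$ of \cite{KM}
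gives $\rho_\infty\ge1-h_2(\delta)=D$, which meets the bound.
\end{remark}

\section{Iterative Algorithm and Examples}\label{sec:examples}

Suppose that $p$ has full support. Parametrize $\cP(p)$ by $m$-tuples of
pmfs $a=(a_1,\ldots,a_m)$, writing $q_a=p\prod_ja_j/\nu(a)$ with $\nu(a)$
the normalizing constant. In these coordinates, \eqref{eq:rec} says that
$\nu(a)\sigma_t^k(q_a)$ is the upper concave envelope, in $a_k$, of
$\nu(a)\sigma_{t-1}^{k^+}(q_a)$. So the algorithm of
\cite[Sec.~IV]{MI10} evaluates $\sigma_t^k$ once it is initialized with
$\nu(a)\rho_0(q_a)$. Under Theorem~\ref{thm:main}(iii) it evaluates the
operational sum-rate. We now verify the hypotheses for several families.

\begin{proposition}\label{prop:classes}
We have $\eta(p)=1$ for every $f$ if there is a function
$\pi(x)=\prod_j\pi_j(x_j)$, with $\pi_j\ge0$, such that
\begin{equation}\label{eq:weak}
 (1-1/m)\,p\le\pi\le p .
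\end{equation}
Moreover, $\gamma(p)=0$ and $\eta(p)=1$ in each of the following cases.
\begin{enumerate}
\item[(a)] The sources are mutually independent given some finite-valued
$W$ for which $X-Z-W$ is a Markov chain.
\item[(b)] There are two nodes with ordered alphabets. The pmf is totally
positive of order two (TP2), that is,
$p(x)p(x')\le p(x\wedge x')p(x\vee x')$ for the coordinatewise minimum
and maximum. The function satisfies $f(x)\ne f(x')$ whenever $x_1<x_1'$
and $x_2<x_2'$, as the minimum and the maximum do.
\item[(c)] There are three nodes and $f$ is the majority. The sources are
the outputs of independent binary symmetric channels, with crossover
probabilities $\delta_1,\delta_2,\delta_3\in(0,1/2]$, fed by one fair
bit.
\item[(d)] The sources are bits, $f(x)=\lfloor\frac12\sum_jx_j\rfloor$,
and $p$ lies in a sufficiently small neighborhood, in the simplex of all
pmfs, of $p_\beta(x)\propto2^{\beta\sum_{j<l}x_jx_l}$, where
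$0<\beta\binom m2<\log\frac m{m-1}$.
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
Assume \eqref{eq:weak}. On input $x$, let $W$ be a new symbol with
probability $\pi(x)/p(x)$, and let $W=x$ otherwise. This channel is
decoupling. Since $1-\pi(x)/p(x)\le1/m$, it is a degraded version of the
erasure channel that shows $X$ with probability $1/m$. Thus
$\eta_j(W)\le1/m$ for all $j$.

(a) The channel to $W$ is constant on each $j$-line, so every $\eta_j(W)$
is zero. Let $f(x)=f(x')$ with $x,x'\in\supp p$, and let $y,y'$ be
obtained by exchanging their $j$-th coordinates. Then
\[
 \sqrt{p(x)p(x')}=\sum_w\sqrt{p(x,w)p(x',w)}
 =\sum_w\sqrt{p(y,w)p(y',w)}\le\sqrt{p(y)p(y')} .
\]
The three steps use $p(w|x)=p(w|x')$, conditional independence, and the
Cauchy--Schwarz inequality. Hence $\ell_j(x,x')\le0$.

(b) If $f(x)=f(x')$ and the points differ in both coordinates, then their
two coordinates are ordered oppositely. Either exchange produces
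$\{x\wedge x',x\vee x'\}$, so $\ell_1=\ell_2\le0$. Remark~\ref{rem:eta}
gives $\eta(p)=1$.

(c) Use the alphabet $\{\pm1\}$ and put
$\lambda_j=\ln((1-\delta_j)/\delta_j)\ge0$. Then
$p(x)\propto\cosh(\frac12\sum_j\lambda_jx_j)$. Let $\{j,l,l'\}=\{1,2,3\}$.
Two points with the same majority cannot differ in all three coordinates.
If they differ exactly in $l$ and $l'$, then $x_l=-x_{l'}$. In that case
$\ell_j=0$ and
\[
 \ell_l=\ell_{l'}=\log
 \frac{\cosh\lambda_j+\cosh(\lambda_l-\lambda_{l'})}
      {\cosh\lambda_j+\cosh(\lambda_l+\lambda_{l'})}\le0 .
\]
So $\gamma(p)=0$.

Let $W$ be the hidden bit; the channel from $X$ to $W$ is decoupling. A
$j$-line with two points has $x_l=x_{l'}$. Let $a$ and $b$ be the values
of $\pP(W=1|X=x)$ at its points, and write $\bar a=1-a$. We recall the
standard contraction bound for a binary channel. If the input weights are
$(r,\bar r)$ and $w=ra+\bar rb$, the Cauchy--Schwarz inequality gives
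$w\bar w\ge r\bar r(\sqrt{a\bar b}+\sqrt{\bar ab})^2$. With
$\theta=(\sqrt{a\bar b}-\sqrt{\bar ab})^2$, this implies
$\theta w\bar w\ge(a-b)^2r\bar r$. Hence $\theta h_2(r)-h_2(w)$ is
concave in $r$, and Jensen's inequality gives
$I(A;W)\le\theta I(A;X)$.

The natural log-odds of $a$ and $b$ are
$x_l(\lambda_l+\lambda_{l'})\pm\lambda_j$. Substituting them in $\theta$
and setting $v_j=\cosh\lambda_j-1$, we get
\[
 \eta_j(W)\le\frac{\cosh\lambda_j-1}
 {\cosh\lambda_j+\cosh(\lambda_l+\lambda_{l'})}
 \le\frac{v_j}{2+v_1+v_2+v_3},
\]
because $\cosh(\lambda_l+\lambda_{l'})\ge(1+v_l)(1+v_{l'})$. These three
bounds sum to less than one.

(d) Let $f(x)=f(x')$ and $d=x-x'$, so that $|\sum_jd_j|\le1$. Under
$p_\beta$ we have $\ell_j=\beta d_j\sum_{l\ne j}d_l$. If the points
differ in at least two coordinates, then
\[
 \sum_j\ell_j=\beta\Big[\Big(\sum_jd_j\Big)^2-\sum_jd_j^2\Big]\le-\beta .
\]
Also $\min p_\beta>(1-1/m)\max p_\beta$. Near $p_\beta$, these sums stay
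negative and this last inequality persists. There $\gamma(p)=0$, and
\eqref{eq:weak} holds with the constant $\pi=\min p$.
\end{IEEEproof}

\begin{remark}
Every pmf near a product pmf of full support satisfies \eqref{eq:weak}.
For such pmfs and for \emph{every} $f$, Theorem~\ref{thm:main} gives
$0\le\rho_\infty-\sigma_\infty\le D$. The function $D$ is smooth there,
nonnegative, and zero at product pmfs. The error of the characterization
is thus at most of second order in the distance to that product pmf.
\end{remark}

\noindent\emph{Example 1: (MIN of three bits with a common cause)}
Let $\pi$ be a product pmf of full support on $\{0,1\}^3$. Let $X$ equal
$(1,1,1)$ with probability $\lambda<1$ and be drawn from $\pi$ otherwise,
and call its pmf $q$. Case (a) applies with $W$ the indicator of the
first alternative. A protocol that determines the minimum leaves no
uncertainty when $Z=1$. Hence
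$\rho_\infty(q)=(1-\lambda)\rho_\infty(\pi)$, and the values computed in
\cite[Sec.~IV]{MI10} also give the sum-rates of these dependent sources.

\medskip
\noindent\emph{Example 2: (MIN of two ordered sources)}
We use the following evaluation for independent bits.

\begin{fact}[{\cite[Sec.~V]{MI13}}]\label{fact:and}
For the AND of independent bits $Y_1\sim\mathrm{Ber}(a)$ and
$Y_2\sim\mathrm{Ber}(b)$ with $0<a\le b<1$,
\[
 \sigma_\infty=(1-a)h_2(b)-a\log b-a(1-b)\log e .
\]
\end{fact}

This is the rate reduction found in \cite{MI13} when both terminals
compute the AND. It equals $\sigma_\infty$ because independent bits stay
independent given a protocol $U$. Thus
$H(Y_1|Y_2,U)+H(Y_2|Y_1,U)=H(Y_1,Y_2|U)$, and a value known to both
terminals is a function of $U$.

\begin{corollary}\label{cor:min}
Let $q$ be a TP2 pmf of full support on $\{1,\ldots,L\}^2$, and let $f$
be the minimum. Put $T=\operatorname{sgn}(X_1-X_2)$. For $z<L$, let
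$c_z=q(z,z)$, and let $\alpha_z\le\beta_z$ be the two numbers
$\pP(X_1>z,X_2=z)$ and $\pP(X_1=z,X_2>z)$ in increasing order. Then
$R_{sum,\infty}(q)=H(Z,T)-\sum_{z<L}\psi_z$, where
\[
 \psi_z=(c_z+\beta_z)\,h_2\Big(\frac{\beta_z}{c_z+\beta_z}\Big)
 +\frac{\alpha_z(c_z+\beta_z)}{c_z}\log\frac{c_z+\beta_z}{\beta_z}
 -\alpha_z\log e .
\]
\end{corollary}

\begin{IEEEproof}
By Proposition~\ref{prop:classes}(b) and Theorem~\ref{thm:main}(iii), it
suffices to show that $\sigma_\infty(q)=H(X|Z,T)+\sum_z\psi_z$.

Fix $z<L$. Let $Y=(Y_1,Y_2)$ take the values $00,10,01,11$ with
probabilities proportional to
\[
 c_z,\qquad\pP(X_1>z,X_2=z),\qquad\pP(X_1=z,X_2>z),\qquad
 \alpha_z\beta_z/c_z .
\]
These weights sum to $\nu_z=(c_z+\alpha_z)(c_z+\beta_z)/c_z$. The two
bits are independent, with parameters $\alpha_z/(c_z+\alpha_z)$ and
$\beta_z/(c_z+\beta_z)$ in some order, and
$\pP(Y\ne11)=\pP(Z=z)/\nu_z$. Multiplying the formula of
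Fact~\ref{fact:and} by $\nu_z$ gives
\begin{equation}\label{eq:psi}
 \psi_z=\pP(Z=z)\,\sup_U H(Y|U,Y\ne11),
\end{equation}
where $U$ ranges over protocols that determine the AND. Given $Y\ne11$,
the pair $Y$ has the law that
$Y^{(z)}:=(1\{X_1>z\},1\{X_2>z\})$ has given $Z=z$. On the event $Z=z$,
the variables $Y^{(z)}$ and $T$ determine each other. All pmfs involved
have full support, so the protocols below are correct on every input.

\emph{Upper bound.} Let $U$ be a protocol that determines $Z$. Then
\begin{equation}\label{eq:split}
 H(X|U)\le H(X|Z,T)+\sum_{z<L}\pP(Z=z)\,H(T|U,Z=z).
\end{equation}
For a fixed $z$, convert $U$ into a protocol for $Y$ as follows. A node
holding $0$ uses the input $z$. A node $j$ holding $1$ privately draws
its input from the law of $X_j$ given $\{X_j>z,\ Z=z\}$. Private
randomization preserves the Markov chains, as in step 4 of
Lemma~\ref{lem:single}. The minimum of the inputs equals $z$ exactly when
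$Y\ne11$, so the new protocol determines the AND. Given $Y\ne11$, the
inputs have the law of $X$ given $Z=z$. By \eqref{eq:psi}, the $z$-th
summand in \eqref{eq:split} is at most $\psi_z$.

\emph{Lower bound.} For $z=1,\ldots,L-1$ in turn, run on $Y^{(z)}$ a
protocol that nearly attains \eqref{eq:psi}, and stop at the first $z$
for which the AND is zero. This determines $Z$. Given $Z=z$, all earlier
stages had input $11$, so their messages are independent of $X$. Stage
$z$, if there is one, depends on $X$ only through $T$. Thus
\eqref{eq:split} holds with equality, and its summands can be made
arbitrarily close to the $\psi_z$.
\end{IEEEproof}

Reversing the order of the alphabet gives the formula for the maximum.
For two fair bits that agree with probability $3/4$,
Corollary~\ref{cor:min} gives $R_{sum,\infty}\approx1.253$, against
$H(X)\approx1.811$. Total positivity cannot simply be omitted. If two
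fair bits agree with probability $\delta\to0$, the formula tends to $1$.
However, K\"orner--Marton coding over the field of three elements
delivers $X_1+X_2$, and hence the minimum, at sum-rate
$2H(X_1+X_2)\to0$.

\begin{thebibliography}{99}
\footnotesize

\bibitem{MIG} N.~Ma, P.~Ishwar, and P.~Gupta, ``Information-theoretic
bounds for multiround function computation in collocated networks,'' in
\emph{Proc. IEEE ISIT}, 2009, arXiv:0901.2356.

\bibitem{MI10} N.~Ma and P.~Ishwar, ``Infinite-message interactive
function computation in collocated networks,'' arXiv:1001.1763, 2010.

\bibitem{KM} J.~K\"orner and K.~Marton, ``How to encode the modulo-two
sum of binary sources,'' \emph{IEEE Trans. Inf. Theory}, vol.~25, 1979.

\bibitem{HK} T.~S.~Han and K.~Kobayashi, ``A dichotomy of functions
$F(X,Y)$ of correlated sources $(X,Y)$ from the viewpoint of the
achievable rate region,'' \emph{IEEE Trans. Inf. Theory}, vol.~33, 1987.

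\bibitem{ST} M.~Sefidgaran and A.~Tchamkerten, ``On cooperation in
multi-terminal computation and rate distortion,'' arXiv:1303.0817, 2013.

\bibitem{PRT} V.~Prabhakaran, K.~Ramchandran, and D.~Tse, ``On the role
of interaction between sensors in the CEO problem,'' in \emph{Proc.
Allerton Conf.}, 2004.

\bibitem{MI11} N.~Ma and P.~Ishwar, ``Distributed source coding for
interactive function computation,'' arXiv:0801.0756, 2008.

\bibitem{MI13} N.~Ma and P.~Ishwar, ``The infinite-message limit of
two-terminal interactive source coding,'' \emph{IEEE Trans. Inf. Theory},
vol.~59, 2013, arXiv:0908.3512.

\bibitem{BR} M.~Braverman and A.~Rao, ``Information equals amortized
communication,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, 2014.

\bibitem{BGPW} M.~Braverman, A.~Garg, D.~Pankratov, and O.~Weinstein,
``From information to exact communication,'' in \emph{Proc. ACM STOC},
2013.

\bibitem{FHLY} Y.~Filmus, H.~Hatami, Y.~Li, and S.~You, ``Information
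complexity of the AND function in the two-party, and multiparty
settings,'' arXiv:1703.07833, 2017.

\bibitem{BM} M.~Braverman and D.~Minzer, ``New separations results for
external information,'' arXiv:2103.04049, 2021.

\bibitem{GGK} A.~Gohari, O.~G\"unl\"u, and G.~Kramer, ``Coding for
positive rate in the source model key agreement problem,'' \emph{IEEE
Trans. Inf. Theory}, vol.~66, 2020.

\bibitem{MW} U.~Maurer and S.~Wolf, ``Unconditionally secure key
agreement and the intrinsic conditional information,'' \emph{IEEE Trans.
Inf. Theory}, vol.~45, 1999.

\bibitem{AG} H.~Abin and A.~Gohari, ``On the source model key agreement
problem,'' arXiv:2502.00294, 2025.

\bibitem{LE} C.~T.~Li and A.~El~Gamal, ``Strong functional representation
lemma and applications to coding theorems,'' \emph{IEEE Trans. Inf.
Theory}, vol.~64, 2018.

\bibitem{CN} I.~Csisz\'ar and P.~Narayan, ``Secrecy capacities for
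multiterminal channel models,'' \emph{IEEE Trans. Inf. Theory}, vol.~54,
2008.

\bibitem{BJKS} Z.~Bar-Yossef, T.~S.~Jayram, R.~Kumar, and D.~Sivakumar,
``An information statistics approach to data stream and communication
complexity,'' \emph{J. Comput. Syst. Sci.}, vol.~68, 2004.

\bibitem{PW} Y.~Polyanskiy and Y.~Wu, ``Strong data-processing
inequalities for channels and Bayesian networks,'' in \emph{Convexity and
Concentration}. Springer, 2017.

\bibitem{AKB} A.~Ashikhmin, G.~Kramer, and S.~ten~Brink, ``Extrinsic
information transfer functions: Model and erasure channel properties,''
\emph{IEEE Trans. Inf. Theory}, vol.~50, 2004.

\end{thebibliography}
\end{document}
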